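# Differentially Private Covariance Estimation on Finite Domains without Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the private release of the second moment matrix $\Sigma=\sum_i x_ix_i^\top$ of $n$ records, which underlies principal component analysis and least squares. The records come from a known set of $M$ vectors in the unit ball of $\mathbb R^d$. For a general set of this kind, the known errors in operator norm grow like $\sqrt d$ or like $\sqrt n$. We show that neither is necessary. We give an $(\epsilon,\delta)$-differentially private algorithm, running in time polynomial in $M$, $d$ and $n$, whose output satisfies
$$|\theta^\top(\hat\Sigma-\Sigma)\theta|\le\sqrt{\kappa\,\theta^\top\Sigma\theta}+\kappa\quad\text{for all unit }\theta,\qquad \kappa=\tilde O\big(\sqrt{\log M}/\epsilon\big).$$
The hidden factor is polylogarithmic in $n$, $\log M$ and $1/\delta$, and the dimension does not appear at all. A lower bound shows that $\kappa$ is optimal up to this factor. We derive dimension-free guarantees for principal components and regression, and the optimal error for sparse records.

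## 1 Introduction

Many learning algorithms see their data only through its second moments. A single private estimate of the second moment matrix therefore serves principal component analysis, ridge regression and kernel methods at once. These applications need accuracy in every direction, that is, in operator norm.

If a record may be any vector in the unit ball, adding Gaussian noise gives an error of order $\sqrt d/\epsilon$, and this is optimal [5]. Records are often far more restricted. They may encode a few categorical attributes, a short list of items, or a point of a finite space under a feature map. For linear queries, such a restriction lets one replace the dimension by the logarithm of the domain size, at the price of an error of order $\sqrt n$ [14, 18].

Both errors can be much larger than the matrix being estimated. Suppose that the records are spread evenly, so that $\Sigma\approx(n/d)I$, and that $M$ is polynomial in $d$. Without privacy, $\tilde O(d)$ records determine the population matrix to small relative error [19]. The two private bounds need $d^{3/2}$ and $d^2$ records, respectively. This raises the question of whether a finite domain alone allows a private error of order $\sqrt{\|\Sigma\|}$, the order of the sampling error. We answer it for every finite domain. In the example, $\tilde O(d/\epsilon)$ records suffice.

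*Contribution.* (i) We give a polynomial-time algorithm whose error in each direction is governed by the variance in that direction and by $\sqrt{\log M}/\epsilon$. (ii) We prove that this dependence on the variance, on $M$ and on $\epsilon$ is optimal up to logarithmic factors. (iii) We deduce bounds for principal components, least squares and $s$-sparse records. For sparse records, $\sqrt s$ takes the place of $\sqrt d$.

## 2 Background

The domain is a public list of vectors $a_1,\dots,a_M\in\mathbb R^d$ with $|a_u|\le1$. For weights $v\in\mathbb R^M$, let
$$\Sigma(v)=\sum_{u=1}^M v_u\,a_ua_u^\top .$$
A dataset is a vector $w\in\mathbb R^M_{\ge0}$ with $\|w\|_1\le n$ and at most $n$ nonzero entries, where $n\ge2$ is public. Two datasets are neighbors if $\|w-w'\|_1\le2$. This covers histograms of $n$ records that differ in one record. We write $\Sigma=\Sigma(w)$.

**Notation.** We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the semidefinite order and $\circ$ for the entrywise product. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line. Running times assume exact real arithmetic and exact Gaussian sampling.

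*Logarithmic parameters.* Given a failure probability $\beta\in(0,1/2]$, let $\ell\ge6$ be the smallest integer such that
$$5\ell^3n^3L\le\beta e^{\ell/2},\qquad\text{where } L=\ell+\log(2M).\tag{1}$$
Thus $\ell=O(\log(n\log(2M)/\beta))$.

**Problem definition.** We want to release, privately, a matrix $\hat\Sigma$ such that
$$|\theta^\top(\hat\Sigma-\Sigma)\theta|\le\sqrt{\kappa\,\theta^\top\Sigma\theta}+\kappa\qquad\text{for all unit vectors }\theta,\tag{2}$$
with $\kappa$ as small as possible. This implies $\|\hat\Sigma-\Sigma\|\le\sqrt{\kappa\|\Sigma\|}+\kappa$. It also implies, for all $\gamma\in(0,1]$ at once,
$$(1-\gamma)\Sigma-\tfrac{2\kappa}{\gamma}I\preceq\hat\Sigma\preceq(1+\gamma)\Sigma+\tfrac{2\kappa}{\gamma}I .$$

## 3 Related work

**Definition 1 (Approximate differential privacy [6]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal A(w)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(w')\in E]+\delta$ for all neighbors $w,w'$ and all events $E$.

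**Definition 2 (Zero-concentrated differential privacy [3]).** An algorithm is $\rho$-zCDP if, for every $\alpha>1$, the Rényi divergence of order $\alpha$ between its outputs on neighbors is at most $\alpha\rho$.

We use three facts from [3]. Adding $\mathcal N(0,\sigma^2I)$ to a function of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. The parameters $\rho$ add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy.

| Method | Domain | Error in operator norm | Reference |
|---|---|---|---|
| Gaussian noise | unit ball | $\sqrt d/\epsilon$ | [5] |
| Noise and projection | any $M$ vectors | $(n\sqrt{\log M}/\epsilon)^{1/2}$ | [18] |
| Spectral amplifier | edges of a graph of degree $\Delta$ | $(d\Delta)^{1/4}/\sqrt\epsilon$ | [9] |
| Theorem 1 | any $M$ vectors | $(\lVert\Sigma\rVert\sqrt{\log M}/\epsilon)^{1/2}+\sqrt{\log M}/\epsilon$ | this paper |

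*Table 1: Private release of $\Sigma$, omitting polylogarithmic factors.*

The projection bound in Table 1 holds in Frobenius norm. Replacing $n$ by $\|\Sigma\|$ improves it by up to a factor $\sqrt d$. Private multiplicative weights [14] can treat each $\theta$ as a query, but a net of the sphere has exponentially many points, which brings back a power of $d$. The private power methods of [12, 13] obtain bounds in terms of coherence when neighbors differ in a single matrix entry. Sparsity of the covariance matrix, as opposed to sparsity of the records, does not in general remove the dependence on $d$ [16].

One domain has been studied closely: the vectors $(e_i-e_j)/\sqrt2$, for which $2\Sigma$ is a graph Laplacian. The work of [7, 1, 9] led to polynomial-time algorithms that preserve all cuts with small relative error and nearly linear additive error [8]; see also [17]. The algorithm of [8] feeds queries from a log-determinant regularized semidefinite program to multiplicative weights. Our subject is the general domain, which has no vertices or degrees to exploit and may be exponentially large in the dimension.

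Our proof borrows several ideas. Fitting synthetic data by online learning is due to [14], and adding noise to a power iteration is due to [12, 13]. Lemma 1 adapts the complex interpolation behind the multivariate Golden–Thompson inequalities of [21, 10]. The outer loop of Algorithm 2 is the recursive private preconditioning of [15]. The lower bound combines the fingerprinting argument of [4] with a block construction like the one used for sparse means in [11].

## 4 Dimension-free private covariance estimation

The main result is the following.

**Theorem 1.** *Let $\rho\in(0,1]$ and $\beta\in(0,1/2]$. Algorithm 2 is $\rho$-zCDP and runs in time polynomial in $M,d,n$ and $\log(1/\beta)$. It outputs weights $\hat v\ge0$ with $\|\hat v\|_1\le n$. With probability at least $1-\beta$, the matrix $\hat\Sigma=\Sigma(\hat v)$ satisfies (2) with*
$$\kappa\le C\ell^8\sqrt{\log(2M)/\rho}.$$

For $\epsilon\le1$ and $\delta\le1/2$, the choice $\rho=\epsilon^2/(9\log(1/\delta))$ gives $(\epsilon,\delta)$-differential privacy and $\kappa=O\big(\ell^8\sqrt{\log(2M)\log(1/\delta)}/\epsilon\big)$.

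We use the standard regret bound for following the regularized leader.

**Proposition 1 (Theorem 2.11 of [20], with the entropic regularizer).** *Let $\mathcal K\subseteq\{v\in\mathbb R^M_{\ge0}:\|v\|_1\le N\}$ be closed and convex. Let $\mathrm{Ent}(v)$ be the entropy of the probability vector $(v/N,\,1-\|v\|_1/N)$. Suppose that $\|\hat g_t\|_\infty\le G$ for $t\le T$, and let*
$$v_t^\star=\arg\max_{v\in\mathcal K}\Big\{\frac{\sqrt{L/T}}{NG}\sum_{s<t}\langle v,\hat g_s\rangle+\mathrm{Ent}(v)\Big\}.$$
*Then $\sum_{s\le t}\langle w-v_s^\star,\hat g_s\rangle\le2NG\sqrt{LT}$ for all $w\in\mathcal K$ and $t\le T$.*

### 4.1 Private power iteration

In this section we are given public bounds $\|w\|_1\le N$ and $\Sigma(w)\preceq\Lambda I$, and we estimate the second moment of at least half of the permitted mass.

The algorithm never perturbs $\Sigma$ itself. It perturbs test vectors, called probes, which are repeatedly multiplied by the current error matrix. Directions of large error are amplified. A learner adjusts its synthetic data so as to stop this growth. A domain point that becomes strongly correlated with the probes would lose its privacy, so it is switched off. Since the probes cannot grow much, little mass is switched off.

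A probe is a tuple $x=(x^0,\dots,x^{\ell-1})$ of vectors in $\mathbb R^d$. Define
$$p_u(x)=\big(\langle a_u,x^k\rangle\big)_{k=0}^{\ell-1}\in\mathbb R^\ell,\qquad \varphi(p)=\sum_{k=1}^{\ell-1}p_{k-1}p_k ,$$
and note that $|\varphi(p)|\le|p|^2$. Given a budget $\rho'\in(0,1]$ with $1/\sqrt{\rho'}\le\Lambda\le n$, and given $0<N\le n$, set
$$R^2=512\ell^2,\qquad T=\big\lfloor\Lambda\sqrt{L\rho'/\ell}\big\rfloor,\qquad h=\frac{\ell}{80R^2\sqrt{LT}},\qquad \eta=\frac h\Lambda .$$
Then $1\le T\le n\sqrt L$ and $Th^2\le1/16$. Let $\mathrm{clip}$ be the Euclidean projection onto the ball of radius $R$ in $\mathbb R^\ell$, and let
$$\mathcal K=\{v\ge0:\ \|v\|_1\le N,\ \Sigma(v)\preceq\Lambda I\}.$$

> **Algorithm 1: Private power iteration**
>
> For $t=1,\dots,T$:
>
> 1. Compute $v_t\in\mathcal K$ within $\ell_1$-distance $N/\sqrt T$ of the point $v_t^\star$ of Proposition 1, with $G=R^2$.
> 2. Generate $\ell+1$ fresh independent probes. Each starts from $x_0\sim\mathcal N(0,I_{\ell d})$ and, for $s=1,\dots,t-1$, takes the step
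> $$x_s^k=x_{s-1}^k+\eta\sum_u c_s(u)\Big[w_u\,\mathrm{clip}\big(p_u(x_{s-1})\big)_{k-1}-v_s(u)\,p_u(x_{s-1})_{k-1}\Big]a_u+\zeta_s^k .$$
> The sum is omitted for $k=0$, and the $\zeta_s^k\sim\mathcal N(0,I_d/T)$ are independent. Call the final states $y_0,y_1,\dots,y_\ell$.
> 3. For each $u$, set $c_t(u)=1$ if $\sum_{j=1}^\ell|p_u(y_j)|^2\le16\ell^2$, and $c_t(u)=0$ otherwise.
> 4. For each $u$, set $\hat g_t(u)=c_t(u)\,\varphi(p_u(y_0))\,\mathbf 1\{|p_u(y_0)|\le R\}$.
>
> Output $\bar c=\frac1T\sum_tc_t$ and $\bar v=\frac1T\sum_tc_t\circ v_t$.

Step 1 is a convex program with a strongly concave objective, and it needs only inverse polynomial accuracy. The algorithm therefore runs in polynomial time.

**Theorem 2 (Privacy guarantee).** *Algorithm 1 is $\rho'$-zCDP, whether or not $w\in\mathcal K$.*

*Proof.* Regard all states of all probes as released. The data enter only through the probe steps. Given everything released earlier, a step is a Gaussian mechanism with sensitivity at most $2\eta R$ and noise variance $1/T$. It is therefore $2\eta^2R^2T$-zCDP. There are at most $\ell T^2$ steps, so the total cost is at most
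$$2\ell\eta^2R^2T^3\le\frac{\ell T^2}{L\Lambda^2}\le\rho'.\qquad\blacksquare$$

**Theorem 3 (Utility guarantee).** *If $w\in\mathcal K$, then with probability at least $1-\beta/\ell^2$,*
$$\|(1-\bar c)\circ w\|_1\le N/2\qquad\text{and}\qquad\|\Sigma(\bar c\circ w)-\Sigma(\bar v)\|\le C\ell^{9/4}\sqrt\Lambda\,(L/\rho')^{1/4}.$$

The proof needs four lemmas. The first says that if the time-ordered products of a sequence of symmetric matrices are polynomially bounded up to logarithmic order, then the sum of the sequence is only logarithmically large. This is what allows the error matrix to change while the power iteration runs.

**Lemma 1.** *Let $H_1,\dots,H_T$ be real symmetric matrices with $\|H_t\|\le h$ and $Th^2\le1$. Define $G_{0,t}=I$, and for $k\ge1$,*
$$G_{k,0}=0,\qquad G_{k,t}=G_{k,t-1}+H_tG_{k-1,t-1}.$$
*Suppose that $\|G_{k,t}\|\le B$ for all $k<\ell$ and $t\le T$, where $B\ge1$ and $ThB\le2^\ell$. Then $\|\sum_tH_t\|\le50\log(2B)$.*

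*Proof.* For $z\in\mathbb C$, let $P_t(z)=\sum_{k<\ell}z^kG_{k,t}$. On the disc $|z|\le1/2$ we have $\|P_T(z)\|\le2B$. The recursion gives
$$P_t(z)=(I+zH_t)P_{t-1}(z)-z^\ell H_tG_{\ell-1,t-1}.$$
If $z$ is purely imaginary and $|z|\le1/2$, then $\|I+zH_t\|\le(1+h^2/4)^{1/2}\le e^{h^2/8}$. For such $z$,
$$\|P_T(z)\|\le e^{Th^2/8}\,(1+T2^{-\ell}hB)\le3 .$$

Fix a real unit vector $\theta$. Put $f(z)=\theta^\top P_T(z)\theta$ and $\mu=\log(2B)$. Consider $f(z)e^{-4\mu(z-z^2)}$ on the right half of the disc. On the imaginary diameter, $\mathrm{Re}(z-z^2)\ge0$. On the arc, with $\sigma=\mathrm{Re}\,z\in[0,1/2]$, we have $\mathrm{Re}(z-z^2)=\sigma-2\sigma^2+1/4\ge1/4$. So this function has modulus at most $3$ on the boundary of the half-disc, and hence inside it.

The same argument applies to $f(-z)$. Therefore $|f(z)|\le3e^{4\mu(|z|+|z|^2)}$ on the whole disc. Cauchy's estimate on the circle of radius $1/(4\mu)<0.37$ gives $|f'(0)|\le12e^{1.37}\mu\le50\mu$. Finally, $f'(0)=\theta^\top G_{1,T}\theta$ and $G_{1,T}=\sum_tH_t$. $\blacksquare$

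The second lemma collects Gaussian estimates. It is proved in the appendix.

**Lemma 2.** *Let $p$ be a centered Gaussian vector with $\mathbb E|p|^2=\xi$. Let $c$ be the indicator that the squared norms of $\ell$ independent copies of $p$ sum to at most $16\ell^2$.*

*(a) If $\xi\le4\ell$, then $\mathbb P[c=0]\le e^{-\ell/2}$. If $\xi>128\ell$, then $\mathbb P[c=1]\le e^{-\ell/2}$.*

*(b) If $\xi\le128\ell$, then $\mathbb P[|p|>R]\le2e^{-\ell}$.*

*(c) For every $\xi$, we have $\mathbb P[c=1]\cdot\mathbb E\big[|p|^2\mathbf 1\{|p|>R\}\big]\le1536\,\ell e^{-\ell/2}$.*

We now study the *ideal algorithm*, which is Algorithm 1 with $\mathrm{clip}$ replaced by the identity. We will show that the two coincide with high probability. Assume $w\in\mathcal K$, and let
$$H_t=\eta\,\Sigma\big(c_t\circ(w-v_t)\big).$$
This is a difference of two positive semidefinite matrices, each of norm at most $\eta\Lambda$ and trace at most $\eta N$. Hence
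$$\|H_t\|\le h,\qquad \operatorname{tr}H_t^2\le2h^2N/\Lambda.\tag{3}$$

An ideal probe follows the linear recursion $x_s^k=x_{s-1}^k+H_sx_{s-1}^{k-1}+\zeta_s^k$, with $x^{-1}=0$. Let $X_t$ be the covariance after $t$ steps of this recursion, with $H_1,\dots,H_t$ held fixed. Write $X_t^{jk}$ for its $d\times d$ blocks. Conditionally on the rounds before $t$, the probes of round $t$ are independent, and each has law $\mathcal N(0,X_s)$ after $s\le t-1$ steps.

With $b_t=1+t/T\le2$, define
$$\Xi_t=\sum_{k<\ell}X_t^{kk}-\ell b_tI,\qquad V_t=\operatorname{tr}\Xi_t,\qquad \xi_t(u)=\sum_{k<\ell}a_u^\top X_t^{kk}a_u ,$$
$$g_t(u)=c_t(u)\sum_{k=1}^{\ell-1}a_u^\top X_{t-1}^{k-1,k}a_u .$$
Here $\ell b_tI$ is the contribution of the noise alone. Subtracting it is what removes the dimension from the analysis.

**Lemma 3.** *Let $G_{k,t}$ be built from $H_1,\dots,H_T$ as in Lemma 1. Then $\Xi_t\succeq G_{k,t}G_{k,t}^\top\succeq0$ for $1\le k<\ell$. Moreover, $V_0=0$ and*
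$$V_t-V_{t-1}\le2\eta\langle w-v_t,g_t\rangle+4\ell h^2N/\Lambda+h^2V_{t-1}.$$

*Proof.* Let $\Phi_{s,t}$ be the linear map that takes $x_s$ to $x_t$ in the absence of noise. Then
$$X_t=\Phi_{0,t}\Phi_{0,t}^\top+\frac1T\sum_{s=1}^t\Phi_{s,t}\Phi_{s,t}^\top .$$
Each $\Phi_{s,t}$ has identity blocks on its diagonal, and the $(k,0)$ block of $\Phi_{0,t}$ is $G_{k,t}$. Hence $X_t^{00}\succeq b_tI$, and $X_t^{kk}\succeq b_tI+G_{k,t}G_{k,t}^\top$ for $k\ge1$. This proves the first claim.

Next, expand $\mathbb E|x_t|^2$ using the recursion. The noise contributes $\ell d/T$, which cancels against the change in $b_t$. This leaves
$$V_t-V_{t-1}=2\sum_{k=1}^{\ell-1}\operatorname{tr}\big(H_tX_{t-1}^{k-1,k}\big)+\sum_{k=1}^{\ell-1}\operatorname{tr}\big(H_t^2X_{t-1}^{k-1,k-1}\big).$$
The first term equals $2\eta\langle w-v_t,g_t\rangle$. The second is at most $\operatorname{tr}\big(H_t^2(2\ell I+\Xi_{t-1})\big)$, which we bound using (3). $\blacksquare$

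**Lemma 4.** *In the ideal algorithm, with probability at least $1-e^{-\ell}-Te^{-\ell/2}$, we have $V_t\le\ell N/\Lambda$ for all $t\le T$.*

*Proof.* Let $\tilde g_t$ be the expectation of $\hat g_t$ given the earlier rounds and $c_t$. We split $g_t=\hat g_t+(\tilde g_t-\hat g_t)+(g_t-\tilde g_t)$ and treat the three parts in turn.

First, $\|\hat g_t\|_\infty\le R^2$. Proposition 1 and the accuracy of Step 1 give, for every $t$,
$$\sum_{s\le t}\langle w-v_s,\hat g_s\rangle\le3NR^2\sqrt{LT}.$$

Second, $v_s$ is determined by the rounds before $s$. So the variables $\langle w-v_s,\tilde g_s-\hat g_s\rangle$ are martingale differences, bounded by $4NR^2$. By the maximal form of Azuma's inequality, all their partial sums are at most $6NR^2\sqrt{LT}$, except with probability $e^{-\ell}$.

Third, let $p=p_u(y_0)$ in round $s$. Given the earlier rounds, $p$ is independent of $c_s$, and $g_s(u)=c_s(u)\,\mathbb E\varphi(p)$. Thus
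$$|g_s(u)-\tilde g_s(u)|\le c_s(u)\,\mathbb E\big[|p|^2\mathbf 1\{|p|>R\}\big].$$
By Lemma 2(c), the sum $\sum_{s\le T}\sum_u(w_u+v_s(u))\,|g_s(u)-\tilde g_s(u)|$ has expectation at most $3072\,NT\ell e^{-\ell/2}$. By Markov's inequality and $\ell\ge6$, it is at most $NR^2$, except with probability $Te^{-\ell/2}$.

Outside these two events, $\sum_{s\le t}\langle w-v_s,g_s\rangle\le10NR^2\sqrt{LT}$ for all $t$. Summing the inequality of Lemma 3 gives
$$\max_tV_t\le\frac N\Lambda\Big(20hR^2\sqrt{LT}+4\ell Th^2\Big)+Th^2\max_tV_t\le\frac{\ell N}{2\Lambda}+\frac1{16}\max_tV_t .$$
The claim follows. $\blacksquare$

*Proof of Theorem 3.* Consider three events in the ideal algorithm.

- $E_1$: for all $t$ and all $u$ with $w_u>0$, if $c_t(u)=0$ then $\xi_{t-1}(u)>4\ell$, and if $c_t(u)=1$ then $\xi_{t-1}(u)\le128\ell$.
- $E_2$: for every step $s$ of every probe, and every $u$ with $w_u>0$ and $\xi_{s-1}(u)\le128\ell$, we have $|p_u(x_{s-1})|\le R$.
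- $E_3$: the conclusion of Lemma 4 holds.

By Lemma 2(a) and (b), applied conditionally on the earlier rounds, $E_1$ fails with probability at most $nTe^{-\ell/2}$, and $E_2$ with probability at most $2n\ell T^2e^{-\ell}$. The total failure probability is at most $5n\ell T^2e^{-\ell/2}$, which is at most $\beta/\ell^2$ by (1).

Assume that all three events hold. By $E_1$ and $E_2$, clipping changes no term with $c_s(u)w_u\ne0$. So Algorithm 1, run with the same randomness, coincides with the ideal algorithm.

If $w_u>0$ and $c_t(u)=0$, then $a_u^\top\Xi_{t-1}a_u\ge\xi_{t-1}(u)-2\ell>2\ell$. Since $\Xi_{t-1}\succeq0$,
$$\sum_uw_u(1-c_t(u))\le\frac{\operatorname{tr}(\Sigma(w)\,\Xi_{t-1})}{2\ell}\le\frac{\Lambda V_{t-1}}{2\ell}\le\frac N2 .$$
Averaging over $t$ proves the first claim.

By Lemma 3 and $E_3$, we have $\|G_{k,t}\|\le B:=\sqrt{\ell n}$ for all $k<\ell$ and $t\le T$. By (1), $ThB\le2^\ell$ and $\log(2B)\le\ell$. Lemma 1 now gives
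$$\|\Sigma(\bar c\circ w)-\Sigma(\bar v)\|=\frac{\|\sum_tH_t\|}{\eta T}\le\frac{50\ell}{\eta T}=4000R^2\Lambda\sqrt{L/T}.$$
Substituting $T\ge\frac12\Lambda\sqrt{L\rho'/\ell}$ proves the second claim. $\blacksquare$

### 4.2 Halving and preconditioning

We first repeat Algorithm 1 on the mass that it leaves over. Fix $\rho'=\rho/\ell^2$.

**Lemma 5.** *There is $\kappa_0=C\ell^{15/2}\sqrt{L/\rho}$, with $C\ge1$, such that the following holds for $\kappa_0\le\Lambda\le n$. A $(\rho/\ell)$-zCDP polynomial-time procedure returns weights $m\ge0$. If $\Sigma(w)\preceq\Lambda I$, then $\|\Sigma(m)-\Sigma(w)\|\le\sqrt{\kappa_0\Lambda}$ with probability at least $1-\beta/\ell$.*

*Proof.* Let $w^0=w$ and $J=\lceil\log_2n\rceil\le\ell$. For $i=0,\dots,J-1$, run Algorithm 1 on $w^i$ with $N=n2^{-i}$, obtaining $(\bar c_i,\bar v_i)$, and put $w^{i+1}=(1-\bar c_i)\circ w^i$. Return $m=\sum_i\bar v_i$.

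Given the earlier outputs, neighboring inputs produce neighboring $w^i$. Privacy therefore follows from Theorem 2 and composition.

Since $0\le w^i\le w$, the bound $\Sigma(w^i)\preceq\Lambda I$ persists. By Theorem 3 and induction, with probability at least $1-\beta/\ell$ every call succeeds and $\|w^i\|_1\le n2^{-i}$ for all $i\le J$. We have $w=\sum_{i<J}\bar c_i\circ w^i+w^J$ and $\|\Sigma(w^J)\|\le1$. The error is thus at most $1+C\ell\cdot\ell^{9/4}\sqrt\Lambda\,(L\ell^2/\rho)^{1/4}$. $\blacksquare$

Lemma 5 holds for every domain in the unit ball, so we may apply it after a change of basis.

> **Algorithm 2: Private covariance estimation**
>
> If $n<64\kappa_0$, output $0$. Otherwise let $Q_0=2nI$. For each $j=0,1,\dots$ with $\lambda_j:=n2^{-j}\ge64\kappa_0$:
>
> 1. Apply Lemma 5 with $\Lambda=\lambda_j$ and the domain $\{\sqrt{\lambda_j}\,Q_j^{-1/2}a_u\}$, obtaining weights $m_j$.
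> 2. Put $\gamma_j=\sqrt{\kappa_0/\lambda_j}$ and $Q_{j+1}=\Sigma(m_j)+\gamma_jQ_j+\lambda_{j+1}I$, where $\Sigma(\cdot)$ refers to the original domain.
>
> Output any $\hat v\ge0$ with $\|\hat v\|_1\le n$ and $\pm\big(\Sigma(\hat v)-\Sigma(m_j)\big)\preceq2\gamma_jQ_j$ for all $j$. If none is found, output $0$.

*Proof of Theorem 1.* Take $\kappa=288\kappa_0$. This has the stated size because $L\le2\ell\log(2M)$. If $n<64\kappa_0$, the output $0$ satisfies (2).

Otherwise, note that $Q_j\succeq\lambda_jI$ always holds, so each transformed domain lies in the unit ball. There are at most $\ell$ values of $j$. Hence the algorithm is $\rho$-zCDP.

We show by induction that, as long as the calls to Lemma 5 succeed,
$$\Sigma+\lambda_jI\preceq Q_j\preceq2(\Sigma+\lambda_jI)\qquad\text{and}\qquad\pm\big(\Sigma(m_j)-\Sigma\big)\preceq\gamma_jQ_j .\tag{4}$$
The first statement holds for $j=0$. If it holds for $j$, the transformed second moment $\lambda_jQ_j^{-1/2}\Sigma Q_j^{-1/2}$ is at most $\lambda_jI$. Lemma 5 then gives the second statement for $j$. Consequently,
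$$\Sigma+\lambda_{j+1}I\preceq Q_{j+1}\preceq\Sigma+\lambda_{j+1}I+2\gamma_jQ_j .$$
Since $\gamma_j\le1/8$ and $Q_j\preceq4(\Sigma+\lambda_{j+1}I)$, the first statement holds for $j+1$. Thus (4) holds for all $j$ with probability at least $1-\beta$.

On this event, $w$ satisfies the final matrix constraints with slack $\gamma_jQ_j\succeq I$. A feasible $\hat v$ is therefore found in polynomial time. It satisfies $\pm(\hat\Sigma-\Sigma)\preceq3\gamma_jQ_j$ for all $j$.

Fix a unit vector $\theta$ and let $\sigma=\theta^\top\Sigma\theta\le n$. Choose the smallest $\lambda_j\ge\max\{\sigma,64\kappa_0\}$. It is at most twice this maximum, so
$$|\theta^\top(\hat\Sigma-\Sigma)\theta|\le6\gamma_j(\sigma+\lambda_j)\le12\sqrt{\kappa_0\lambda_j}\le\sqrt{288\kappa_0\max\{\sigma,64\kappa_0\}}\le\sqrt{\kappa\sigma}+\kappa.\qquad\blacksquare$$

### 4.3 Lower bound

**Theorem 4.** *Let $\epsilon\in(0,1]$ and let $s,q\ge1$ be integers. Suppose that $\delta\le\epsilon/\sqrt s$ and $k:=\lfloor\sqrt s/(24\epsilon)\rfloor\ge1$. Put $\Lambda=qk$ and let $n\ge\Lambda$. There is a domain of $M=q2^s+1$ vectors in the unit ball of $\mathbb R^{qs+1}$, each $(s+1)$-sparse, with the following property. Every $(\epsilon,\delta)$-differentially private algorithm has an input of $n$ records with $\|\Sigma\|\le\Lambda$ and*
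$$\mathbb E\|\hat\Sigma-\Sigma\|\ge\sqrt{k\Lambda}/48 .$$

*Proof.* Split the coordinates into one coordinate $e_0$ and $q$ blocks of size $s$. The domain consists of $0$ and the vectors $(e_0+z/\sqrt s)/\sqrt2$, where $z\in\{\pm1\}^s$ is placed in one of the blocks.

Independently for each block $b$, draw $\pi$ uniformly from $[-1,1]^s$. Then draw $k$ records whose sign vectors $z_1,\dots,z_k$ have independent entries with mean $\pi$. Pad the dataset with zeros, so that $\|\Sigma\|\le\Lambda$.

Block $b$ of $\Sigma e_0$ equals $k\bar z_b/(2\sqrt s)$, where $\bar z_b$ is the average sign vector of the block. Let $f_b$ be block $b$ of $(2\sqrt s/k)\hat\Sigma e_0$, projected onto $[-1,1]^s$. Then
$$\|\hat\Sigma-\Sigma\|\ge\frac k{2\sqrt s}\sqrt W,\qquad W=\sum_b|f_b-\bar z_b|^2\le4qs .$$
We claim that $\mathbb E|f_b-\bar z_b|^2\ge s/12$ for each $b$. This gives $\mathbb E\sqrt W\ge\mathbb EW/\sqrt{4qs}\ge\sqrt{qs}/24$, and the theorem follows.

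Suppose that the claim fails for some block, and drop the index $b$. For each coordinate $j$, differentiating the likelihood gives
$$\mathbb E\Big[f_j\sum_i(z_{ij}-\pi_j)\,\Big|\,\pi\Big]=(1-\pi_j^2)\,\partial_{\pi_j}\mathbb E[f_j\mid\pi].$$
Integrate by parts in $\pi_j$, sum over $j$, and use $\mathbb E\langle\pi,\bar z\rangle=\mathbb E|\pi|^2=s/3$. We obtain
$$\sum_i\mathbb E\langle f,z_i-\pi\rangle=2\,\mathbb E\langle\pi,f\rangle>\frac{2s}3-2\sqrt{\frac s3\cdot\frac s{12}}=\frac s3 .$$

On the other hand, let $Z=\langle f,z_i-\pi\rangle$. Define $Z'$ in the same way, but with $f$ computed after record $i$ is replaced by an independent copy. Then $\mathbb EZ'=0$, $\mathbb EZ'^2\le s$ and $|Z|,|Z'|\le2s$. Applying Definition 1 to the positive and negative parts gives
$$\mathbb EZ\le\tfrac12(e^\epsilon-e^{-\epsilon})\,\mathbb E|Z'|+4s\delta\le6\epsilon\sqrt s .$$
The sum over $i$ is then at most $6k\epsilon\sqrt s\le s/4$, a contradiction. $\blacksquare$

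For $q\le2^s$ we have $k=\Theta(\sqrt{\log M}/\epsilon)$. Theorem 1 with $\beta=1/n$ has expected error $O(\sqrt{\kappa\|\Sigma\|}+\kappa)$. So it is optimal, in the worst case over domains and up to the factors $\ell^{O(1)}$ and $\sqrt{\log(1/\delta)}$, at each of the scales $\Lambda=qk$.

### 4.4 Principal components, regression and sparse records

The following corollaries hold on the event of Theorem 1, with $\kappa$ as given there.

**Corollary 1 (Principal components).** *Let $\hat\Pi$ be the projection onto the top $k$ eigenvectors of $\hat\Sigma$, and let $\mathrm{OPT}$ be the sum of the $k$ largest eigenvalues of $\Sigma$. Then*
$$\operatorname{tr}(\hat\Pi\Sigma)\ge\mathrm{OPT}-2\sqrt{k\kappa\,\mathrm{OPT}}-2k\kappa .$$

*Proof.* Let $\Pi$ be any projection of rank $k$. Summing (2) over an orthonormal basis of its range gives $|\operatorname{tr}\Pi(\hat\Sigma-\Sigma)|\le\sqrt{k\kappa\,\mathrm{OPT}}+k\kappa$. Apply this to $\hat\Pi$ and to the optimal projection. $\blacksquare$

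No eigenvalue gap is needed.

**Corollary 2 (Least squares).** *Let the records $(\psi_i,y_i)$ come from a set of $M$ pairs with $|\psi|\le1$ and $|y|\le1$. Let $\mathcal L(\theta)=\sum_i(\langle\theta,\psi_i\rangle-y_i)^2$. Apply Theorem 1 to the vectors $(\psi,y)/\sqrt2$, and let $\hat\theta$ minimize the squared loss on the synthetic data over $|\theta|\le r$. Then*
$$\sqrt{\mathcal L(\hat\theta)}\le\min_{|\theta|\le r}\sqrt{\mathcal L(\theta)}+3\sqrt{2\kappa(1+r^2)} .$$

*Proof.* Put $b=2\kappa(1+r^2)$. By (2), applied in the direction $(\theta,-1)$, the synthetic loss differs from $\mathcal L(\theta)$ by at most $\sqrt{b\mathcal L(\theta)}+b$ on the ball. If $\mathcal L^*$ is the minimum of $\mathcal L$ there, then $\mathcal L(\hat\theta)-\sqrt{b\mathcal L(\hat\theta)}\le\mathcal L^*+\sqrt{b\mathcal L^*}+2b$. Completing the squares gives the claim. $\blacksquare$

For a constant $r$ and noiseless labels, the average loss is thus $\tilde O(\sqrt{\log M}/(n\epsilon))$. The dimension-free privacy term known for unrestricted features is of order $(n\epsilon)^{-2/3}$ [2]. Since $d$ does not enter our bound, it also covers any kernel bounded by one on a finite input space, by factoring the Gram matrix.

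**Corollary 3 (Sparse records).** *Let the records be arbitrary $s$-sparse vectors in the unit ball of $\mathbb R^d$, with $s\ge2$. Each of the following can be achieved under $\rho$-zCDP with probability $1-\beta$, where $\tilde O$ hides polylogarithmic factors in $d$, $n$ and $1/\beta$.*

*(a) The guarantee (2) with $\kappa=\tilde O(\sqrt{s/\rho})$, in time $(dn)^{O(s)}\operatorname{polylog}(1/\beta)$.*

*(b) The guarantee $\|\hat\Sigma-\Sigma\|=\tilde O\big(s\sqrt D\,\rho^{-1/4}+s\rho^{-1/2}\big)$, where $D=\max_i\Sigma_{ii}\le\|\Sigma\|$, in time polynomial in $d$, $n$ and $\log(1/\beta)$.*

*Proof.* (a) Round each record to a $(1/n)$-net of the $s$-sparse vectors in the unit ball. Such a net has size at most $(3dn)^s$, and rounding changes $\Sigma$ by at most $2$ in operator norm. Apply Theorem 1 and increase $\kappa$ by a constant factor.

(b) For each record $x$, fix a set of $s$ coordinates containing its support. Form the vectors $y=x_ie_i+x_je_j$ over all pairs in this set. They satisfy
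$$\sum yy^\top=xx^\top+(s-2)\operatorname{diag}(xx^\top),\qquad\sum|y|^2\le s .$$
Give each nonzero $y$ the weight $|y|^2/s$ at the point $y/|y|$, rounded to a $(1/n)$-net of the $2$-sparse vectors. Each record contributes total weight at most one, so neighbors remain neighbors.

Before rounding, the weighted second moment is $A=(\Sigma+(s-2)\operatorname{diag}\Sigma)/s$. Since $yy^\top\preceq2\operatorname{diag}(yy^\top)$, we have $\|A\|\le2D$. Theorem 1, with $ns^2$ in place of $n$ and $M\le(3dn)^2$, estimates $A$ to within $O(\sqrt{\kappa D}+\kappa)$, where $\kappa=\tilde O(\rho^{-1/2})$. Finally, $\Sigma=s\big(A-\frac{s-2}{s-1}\operatorname{diag}A\big)$, and this linear map increases operator norms by a factor of at most $2s$. $\blacksquare$

By Theorem 4, the dependence on $s$ in part (a) is optimal up to logarithmic factors whenever $d$ is large enough to hold the blocks.

## 5 Conclusion and future work

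We determined, up to logarithmic factors, the worst-case error of privately releasing a second moment matrix over a domain of $M$ vectors. The error in a direction of variance $\sigma$ is $\sqrt{\kappa\sigma}+\kappa$ with $\kappa\approx\sqrt{\log M}/\epsilon$, in any dimension. It is attained in time polynomial in the size of the domain, and the data are accessed only through noisy matrix-vector products.

Several questions remain. We have not optimized the power of $\ell$. For sparse records, the optimal rate takes time exponential in $s$, and our polynomial-time bound has a worse dependence on $s$. We do not know whether this gap is inherent. Our algorithm also relies on Gaussian noise, so it does not give pure differential privacy. Finally, it would be useful to handle records that contribute matrices of bounded operator norm and large trace, such as Hessians of general smooth losses.

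## Appendix: Proof of Lemma 2

Let $\nu_i$ be the eigenvalues of the covariance of $p$, so that $\sum_i\nu_i=\xi$. For every $\bar\xi\ge\xi$ with $\bar\xi>0$, and every $\alpha>0$,
$$\mathbb Ee^{|p|^2/(4\bar\xi)}=\prod_i\Big(1-\frac{\nu_i}{2\bar\xi}\Big)^{-1/2}\le\sqrt2,\qquad\mathbb Ee^{-\alpha|p|^2}=\prod_i(1+2\alpha\nu_i)^{-1/2}\le(1+2\alpha\xi)^{-1/2}.\tag{5}$$

(a) If $\xi\le4\ell$, the first bound with $\bar\xi=4\ell$ and Markov's inequality give $\mathbb P[c=0]\le(\sqrt2/e)^\ell\le e^{-\ell/2}$. The second bound with $\alpha=1/(32\ell)$ gives
$$\mathbb P[c=1]\le(16e\ell/\xi)^{\ell/2}.\tag{6}$$
For $\xi>128\ell$ this is at most $(e/8)^{\ell/2}\le e^{-\ell/2}$.

(b) Apply the first bound in (5) with $\bar\xi=128\ell$, and note that $R^2/(4\bar\xi)=\ell$.

(c) Suppose first that $\xi\le128\ell$. For $y\ge0$,
$$y\,\mathbf 1\{y>R^2\}\le1024\ell\,e^{y/(1024\ell)}\,e^{(y-R^2)/(1024\ell)}=1024\ell\,e^{-\ell/2}\,e^{y/(512\ell)} .$$
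Taking $y=|p|^2$ and using (5) gives the bound $1024\sqrt2\,\ell e^{-\ell/2}$.

If $\xi>128\ell$, then by (6) the quantity in question is at most $\xi(16e\ell/\xi)^{\ell/2}$. This decreases in $\xi$, so it is at most $128\ell e^{-\ell/2}$. $\blacksquare$
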